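# Exact Limits of Budgeted Feature Selection in High-Dimensional Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of feature selection in sparse discriminant analysis asks when the $s$ relevant features can be recovered. We ask how much of the Mahalanobis distance between the classes a selected set can retain when nothing guarantees recovery. The covariance matrix is arbitrary and unknown, the coefficients may be arbitrarily small, and the sample size is proportional to $s\log(p/s)$. For every integer $K\ge1$ and every fixed class separation, we find the exact minimax loss among procedures that select at most $Ks$ features. This gives the exact minimax error of classifiers that measure only that many features. We also find the exact worst-case loss of exhaustive search. Whenever any separation can be guaranteed, exhaustive search is strictly worse than the best selector of the same size.

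**Keywords:** high-dimensional statistics; discriminant analysis; variable selection; exhaustive search; exact minimax risk

## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\{1,2\}$, where the two labels are equally likely and $X\mid Y=k\sim N(\mu_k,\Sigma)$. Put $\mu=\mu_2-\mu_1$. The Bayes rule is linear with direction $\beta=\Sigma^{-1}\mu$. A classifier restricted to the features in $U\subseteq[p]$ can do no better than the error $\Phi(-\Delta_U/2)$, where
$$\Delta_U^2=\mu_U'\Sigma_{UU}^{-1}\mu_U .$$
Write $\Delta=\Delta_{[p]}$. Following Cai and Liu (2011) and Mai, Zou and Yuan (2012), we assume that $\beta$ is supported in a set $T$ of size $s$. Then $\Delta_T=\Delta$.

Kolar and Liu (2013) give conditions under which an $\ell_1$-penalized estimator recovers $T$ from order $s\log p$ observations; Gaynanova and Kolar (2015) treat several classes. The benchmark of Kolar and Liu is the exhaustive search decoder
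$$\hat T=\arg\max_{|J|=s}g(J),\qquad g(J)=\hat\mu_J'\hat\Sigma_{JJ}^{-1}\hat\mu_J ,$$
where $\hat\Sigma$ is the pooled sample covariance. They show that it recovers $T$ when every other set of size $s$ has sufficiently smaller population separation.

This condition fails when the relevant features have many good substitutes, but then substitutes may serve the purpose. It is natural to judge a set by its loss of separation,
$$L(U)=\Delta^2/\Delta_U^2-1 .$$
How small can this loss be made with a given number of features? And is exhaustive search, which minimizes its sample version, still the right benchmark?

### 1.1 Main Results

Let $\Theta$ contain all $(\mu_1,\mu_2,\Sigma)$ with $\Sigma\succ0$, $\|\beta\|_0\le s$ and a given fixed $\Delta\in(0,\infty)$. We work in the regime
$$n\to\infty,\qquad p/s\to\infty,\qquad \frac{2s\log(p/s)}{n}\to h\in(0,\infty). \tag{1.1}$$
The sparsity may be bounded or may grow. Set $\lambda=\Delta^2/4$ and $V=1+\lambda$. For $a,v,t>0$ define
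$$H(a,v,t)=\frac{a+V(t-1)^2}{v}-1-\log\frac{a\,t^2}{(1+a)\,v},$$
$$\psi_K=\sup\Big\{a+\frac vK:\ H(a,v,t)\le h\Big\}. \tag{1.2}$$
We prove the following.

1. For each integer $K\ge1$, the minimax loss among selectors of at most $Ks$ features is asymptotically $\psi_K$ (Theorems 2 and 4). It is finite exactly when $h<\log V$.
2. The worst-case loss of exhaustive search tends to an explicit number $\psi_{\rm ES}$, and $\psi_{\rm ES}>\psi_1$ for every $h<\log V$ (Theorem 5).
3. The minimax error of classifiers using at most $Ks$ features tends to $\Phi\big(-\Delta/(2\sqrt{1+\psi_K})\big)$ (Corollary 7).

The closest result in discriminant analysis is that of Cai and Zhang (2019). They find the order of the minimax excess error when $\Sigma$ is well conditioned and $s\log p=o(n)$. In regression, Verzelen (2012) finds minimax rates that cover (1.1), with unspecified constants. Su and Candès (2016) and Guo et al. (2024) find sharp constants for isotropic designs when $s\log(p/s)=o(n)$. Gao and Aragam (2025) establish rate optimality of best subset selection for exact recovery under dependence. Aggregates with few terms are known to attain optimal rates (Gaïffas and Lecué, 2011; Dai, Rigollet and Zhang, 2012). None of these results determines the effect of a feature budget in regime (1.1), where constants decide the limiting classification error. The threshold $h=\log V$ is the counterpart of the all-or-nothing threshold of Reeves, Xu and Zadik (2019).

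Our upper bound uses a new decoder. Its analysis borrows the idea of spreading a fixed amount of information over time (Yang and Barron, 1999) and the use of Ramsey's theorem to extract a symmetric subsequence (Brunel and Sucheston, 1974). The term $v/K$ is the familiar gain from averaging in Maurey's argument (Pisier, 1981). The lower bounds use the planting method (Achlioptas and Coja-Oghlan, 2008; Mossel et al., 2023) and a concentration device of Frieze (1990).

Section 2 presents the decoder, §3 the lower bound and §4 the analysis of exhaustive search. Consequences are drawn in §5 and §6. The remaining proofs are in the appendices.

### 1.2 Notation

A statement holds *with high probability* if its probability tends to one uniformly over $\Theta$. Under (1.1), $s=o(n)$ and $\log\binom ps=(h+o(1))n/2$. Let $\phi(u)=u-1-\log u$.

Put $x=X-(\mu_1+\mu_2)/2$, and code the two labels as $y=-\Delta/2$ and $y=\Delta/2$. Then $x=y\mu/\Delta+\varepsilon$, where $\varepsilon\sim N(0,\Sigma)$ is independent of $y$. For centered random variables, $\langle\cdot,\cdot\rangle$ denotes covariance, $\|\cdot\|$ standard deviation and $C(\cdot,\cdot,\cdot)$ the covariance matrix.

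A *score* is a linear function $f=\gamma'x$. The Bayes score is $f_*=\beta'x/\Delta=y+e$, where $e\sim N(0,1)$. Every score decomposes as
$$f=b f_*+\xi,\qquad b=\gamma'\mu/\Delta,$$
where $\xi$ is Gaussian and independent of $(y,e)$. Thus $\langle f,y\rangle=\lambda b$ and $\langle f,f_*\rangle=Vb$. Call $\|\xi\|^2/b^2$ the loss of $f$. Since $\gamma'\Sigma\gamma=b^2+\|\xi\|^2$, the quantity $L(U)$ is the smallest loss of a nonzero score supported in $U$.

We reduce a block of $m+1$ observations to $m$ orthonormal contrasts. These have the form $x_i=y_i\mu/\Delta+\varepsilon_i$, with $\varepsilon_i$ independent $N(0,\Sigma)$ vectors, independent of the $y_i$. Bold letters denote the resulting vectors in $\mathbb R^m$, and $\langle f,w\rangle_m=\mathbf f'\mathbf w/m$ is the sample covariance.

Two standard facts will be used. They follow by whitening, because a Gaussian sample mean and covariance in dimension $d=o(m)$ have errors $O_P(\sqrt{d/m})$.

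* **(F1)** If $U$ is independent of the block and $|U|=o(m)$, then $g(U)-\Delta_U^2=o_P(1)$. Also $\hat\Sigma_{UU}^{-1}\hat\mu_U-\Sigma_{UU}^{-1}\mu_U$ is $o_P(1)$ in the norm induced by $\Sigma_{UU}$.
* **(F2)** On the span of $y$ and boundedly many scores chosen independently of the block, $\|\cdot\|_m=(1+o_P(1))\|\cdot\|$ uniformly.

Finally, $\mathsf D(C\,\|\,C')$ is twice the Kullback–Leibler divergence of $N(0,C)$ from $N(0,C')$, with singular matrices allowed. It is lower semicontinuous in $(C,C')$ and does not increase when a coordinate is deleted. If $\Pi$ projects onto $\mathrm{span}(y,F)$ and $\sigma=\|f-\Pi f\|>0$, then
$$\mathsf D\big(C(y,F,\tilde f)\,\|\,C(y,F,f)\big)=\frac{\|\tilde f-\Pi f\|^2}{\sigma^2}-1-\log\frac{\|\tilde f-\Pi\tilde f\|^2}{\sigma^2}. \tag{1.3}$$

## 2 Separation Retained by the Partition Decoder

The analysis has two parts. At the population level, we show that a long sequence of scores, each hard to distinguish from $f_*$ given its predecessors, contains $K$ scores with a good average. At the sample level, we construct a short list that contains such a sequence.

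### 2.1 Population Version Analysis

Call a score $f$ a *$\delta$-decoy given $F$* if some covariance matrix $C'$ satisfies
$$\|C'-C(y,F,f_*)\|_{\max}\le\delta,\qquad \mathsf D\big(C'\,\|\,C(y,F,f)\big)\le h+\delta .$$
A sequence of scores is a *$\delta$-chain* if each member is a $\delta$-decoy given $0$, and also given the average of any nonempty set of its predecessors. Subsequences of a chain are chains. Keeping only the last coordinate shows that, for $\delta\le1$, every decoy satisfies
$$\|f\|^2\le C_0:=(V+1)e^{h+2}. \tag{2.1}$$

**Theorem 1.** *Let $h<\log V$, $K\in\mathbb N$ and $\epsilon>0$. There are $\ell\in\mathbb N$ and $\delta\in(0,1]$, depending only on $(h,\Delta,K,\epsilon)$, such that every $\delta$-chain of length $\ell$ has $K$ members whose average has loss at most $\psi_K+\epsilon$.*

*Proof.* Suppose not, and take counterexamples with $\delta\to0$ and $\ell\to\infty$. By (2.1), all their inner products are bounded. Color each member by rounded values of its coefficient $b$ and its norm, and each pair by its rounded inner product. By Ramsey's theorem and compactness, we may pass to chains $f_1,\dots,f_{r+1}$, with $r\to\infty$, such that uniformly over $i\ne j$,
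$$b(f_j)\to b,\qquad \|f_j\|^2\to q_1,\qquad\langle f_i,f_j\rangle\to q_0 .$$

Let $F=r^{-1}\sum_{j\le r}f_j$ and $f=f_{r+1}$. Both $\|F\|^2$ and $\langle F,f\rangle$ tend to $q_0$. Hence $C(y,F,f_*)$ and $C(y,F,f)$ converge to the corresponding matrices of the configuration
$$F=bf_*+\xi_0,\qquad f=F+\xi_1 . \tag{2.2}$$
Here $y,e,\xi_0,\xi_1$ are independent, $\|\xi_0\|^2=q_0-b^2V$ and $\|\xi_1\|^2=q_1-q_0$. By lower semicontinuity, this configuration satisfies
$$\mathsf D\big(C(y,F,f_*)\,\|\,C(y,F,f)\big)\le h. \tag{2.3}$$

If $b=0$, delete the coordinate $F$. By (1.3), the divergence is then at least $\inf_\sigma(V/\sigma^2-1+\log\sigma^2)=\log V$, which contradicts (2.3). So $b\ne0$, and we put
$$a=\|\xi_0\|^2/b^2,\qquad v=\|\xi_1\|^2/b^2,\qquad t=1/b .$$

If $v=0$, then $f=F$. Finiteness of (2.3) forces $f_*=F$, and so $a=0$.

If $v>0$, use $\Pi f=F$ and $\|f_*-\Pi f_*\|^2=a/(1+a)$ in (1.3). The left side of (2.3) equals $H(a,v,t)$, which is at least $H(a,v,|t|)$. Its finiteness implies $a>0$.

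In both cases $a+v/K\le\psi_K$. But the loss of $K^{-1}(f_1+\dots+f_K)$ tends to $a+v/K$, a contradiction. ∎

### 2.2 Sample Version Analysis

The *partition decoder* has two parameters, an integer $B$ and a mesh $\eta>0$. It divides the sample into blocks $0,\dots,B+1$ of size $m+1=\lfloor n/(B+2)\rfloor$.

1. **Fit.** On block $0$, compute the score $f_J=\hat\mu_J'\hat\Sigma_{JJ}^{-1}x_J/\Delta$ for every set $J$ of size $s$. Put all these sets in one root cell.
2. **Partition.** In round $j=1,\dots,B$, use block $j$ to split every cell of depth $j-1$. Let $f_1,\dots,f_{j-1}$ be the scores of the representatives along the path from the root to that cell.
   * Discard the members with $\|f_J\|_m^2>V+1$.
   * Group the others by the values, rounded down to multiples of $\eta$, of $\|f_J\|_m^2$ and of $\langle f_J,w\rangle_m/\|w\|_m$ for $w\in\{y,f_1,\dots,f_{j-1}\}$.
   * Draw one representative uniformly at random from each new cell.
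3. **Select.** Among unions of at most $K$ representatives, return the set $\hat U$ with the largest value of $g$ on the last block.

The rounded quantities are bounded, so the number of representatives is bounded by a constant depending only on $(B,\eta,\Delta)$.

**Theorem 2.** *Assume (1.1) with $h<\log V$. For every $K\in\mathbb N$ and $\epsilon>0$ there are constants $B,\eta$ such that the partition decoder satisfies $|\hat U|\le Ks$ and, with high probability,*
$$L(\hat U)\le\psi_K+\epsilon .$$

### 2.3 Proof of the Upper Bound

Follow the cells $\mathcal A_0\supseteq\mathcal A_1\supseteq\cdots$ that contain $T$, and let $f_j$ be the score of the representative of $\mathcal A_j$. Given $\delta$, call round $j$ *slow* if
$$|\mathcal A_j|\ge e^{-m(h+\delta/4)/2}\,|\mathcal A_{j-1}| .$$
In a slow round, so many candidates resemble $T$ in the sample that a random one must be a decoy.

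**Lemma 3.** *Fix $B$ and $\delta\in(0,1]$, and let $\eta=\delta/(2\sqrt{C_0})$. With high probability, $T$ is never discarded and the scores $f_j$ from slow rounds form a $\delta$-chain.*

Take $\ell,\delta$ from Theorem 1 with tolerance $\epsilon/2$. Since $|\mathcal A_B|\ge1$, the number of rounds that are not slow is at most
$$\frac{2\log\binom ps}{m(h+\delta/4)}=(B+2)\,\frac{h+o(1)}{h+\delta/4}.$$
For a large constant $B$ this is at most $B-\ell$. Lemma 3 and Theorem 1 then give a union of at most $K$ representatives with loss at most $\psi_K+\epsilon/2$. There are boundedly many unions, so by (F1) the last block estimates all their separations with error $o_P(1)$. Theorem 2 follows. ∎

## 3 Lower Bound

Every configuration (2.2) allowed by (1.2) can be realized by a discriminant analysis problem. We make the features equally correlated noisy copies of $F$, except that the average of a hidden set of $s$ of them is exactly a multiple of $f_*$. If $H<h$, no procedure finds a positive fraction of that set. The best it can do is average $Ks$ copies of $F$.

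**Theorem 4.** *Assume (1.1). Let $K\ge1$ be real and $\psi<\psi_K$. For every sequence of possibly randomized selectors with $|\hat U|\le Ks$,*
$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(L(\hat U)\ge\psi\big)\to1 .$$

When $h\ge\log V$ we have $\psi_K=\infty$ (Lemma 8), so no positive separation can be guaranteed.

## 4 Exhaustive Search Decoder

For $k\in(0,1)$ define
$$v(k)=\frac{(1+k\lambda)(1-k^2)}{Vk^2},\qquad
\iota(k)=\log\frac{V}{1+k\lambda}-\frac{1-k}{1+k}\cdot\frac{k\lambda}{1+k\lambda}. \tag{4.1}$$
Both functions decrease strictly, $v$ from $\infty$ to $0$ and $\iota$ from $\log V$ to $0$. Indeed, $Vv(k)=(k^{-1}+\lambda)(k^{-1}-k)$, and
$$\iota'(k)=-\frac{\lambda}{1+k\lambda}\Big(1-\frac{2k}{(1+k)^2}\Big)-\frac{(1-k)\lambda}{(1+k)(1+k\lambda)^2}<0 .$$
For $h<\log V$, let $\psi_{\rm ES}=v(k)$, where $\iota(k)=h$.

**Theorem 5.** *Assume (1.1) with $h<\log V$, and let $\epsilon>0$.*

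1. *With high probability, $L(\hat T)\le\psi_{\rm ES}+\epsilon$.*
2. *$\sup_{\theta\in\Theta}\mathbb P_\theta\big(L(\hat T)\ge\psi_{\rm ES}-\epsilon\big)\to1$.*
3. *$\psi_{\rm ES}>\psi_1$.*

The proof of part 3 explains the gap. To mislead exhaustive search, a wrong set only has to match the sample correlation of $f_*$ with the labels. To mislead the partition decoder, it must also match the sample covariances of $f_*$ with other plausible scores. The second event is strictly less likely on the exponential scale.

## 5 Implications of the Results

The formulas simplify at both ends of the range $0<h<\log V$.

**Proposition 6.** *Fix $\Delta$ and $K$. As $h\downarrow0$,*
$$\psi_K\sim\Big(1+\frac1K\Big)\frac{Vh}{\lambda},\qquad\psi_{\rm ES}\sim\frac{4Vh}{\lambda}.$$
*As $\kappa=\log V-h\downarrow0$,*
$$\psi_K\sim\frac{4(\sqrt V-1)^2}{K\kappa^2},\qquad\psi_{\rm ES}\sim\frac{4\lambda^2}{V\kappa^2}.$$

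With ample data, exhaustive search loses twice as much as the best selector of its size. A larger budget can gain at most another factor of two.

With scarce data, the budget matters much more. The guaranteed separation is
$$\frac{\Delta^2}{1+\psi_K}\sim K\,\frac{\sqrt V+1}{\sqrt V-1}\,\kappa^2 .$$
It is proportional to the budget and quadratic in the distance from the threshold. Here the best selector of $s$ features guarantees $(1+V^{-1/2})^2$ times as much separation as exhaustive search.

The table evaluates (1.2) and (4.1) at $\Delta=4$ and $n=2s\log(p/s)$. The Bayes error is $0.023$.

| Selector | Worst-case loss | Retained $\Delta_U^2$ | Error $\Phi(-\Delta_U/2)$ |
|---|---|---|---|
| Exhaustive search, $s$ features | 23.5 | 0.65 | 0.343 |
| Optimal, $s$ features | 12.8 | 1.16 | 0.295 |
| Optimal, $2s$ features | 8.0 | 1.78 | 0.252 |

## 6 Discussion

### 6.1 Classification Risk

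Say that a classifier has *budget $K$* if, once trained, it depends on at most $Ks$ coordinates of a new observation. It need not be linear.

**Corollary 7.** *Under (1.1), for every $K\in\mathbb N$, the minimax misclassification probability over $\Theta$ among classifiers with budget $K$ tends to*
$$\Phi\Big(-\frac{\Delta}{2\sqrt{1+\psi_K}}\Big).$$

*Proof.* A classifier using the set $U$ has error at least $\Phi(-\Delta_U/2)$, so Theorem 4 gives the lower bound. If $h\ge\log V$, a constant rule attains it.

Otherwise, fit Fisher's rule to $\hat U$ on the last block. By (F1), the direction is consistent for all of the boundedly many unions at once. The error in the midpoint is $O_P(\sqrt{s/n})$ in whitened coordinates. Since $\Delta_{\hat U}$ is bounded below with high probability, the rule has error $\Phi(-\Delta_{\hat U}/2)+o_P(1)$. Now apply Theorem 2. ∎

### 6.2 Limitations

The partition decoder is a theoretical benchmark. It visits all sets of size $s$, its tuning depends on $(h,\Delta,K,\epsilon)$, and the compactness argument gives no usable value of $B$.

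For noninteger $K$, our results place the minimax loss between $\psi_K$ and $\psi_{\lfloor K\rfloor}$. We do not know its exact value.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 3

By (F1), $\|f_T-f_*\|=o_P(1)$. By (F2), $\|f_T\|_m^2=V+o_P(1)$ in each round. So with high probability $T$ is never discarded.

*Representatives in slow rounds are typical.* Condition on everything before round $j$. Let $F$ be zero or an average of some of $f_1,\dots,f_{j-1}$. There are at most $2^B$ choices. Let $\Pi$ project onto $\mathrm{span}(y,F)$, and let $E=\mathrm{span}(\mathbf y,\mathbf F)$ on block $j$.

For $J\in\mathcal A_{j-1}$ put $\sigma=\|f_J-\Pi f_J\|$. If $\sigma>0$, the sample vector $\mathbf z$ of $(f_J-\Pi f_J)/\sigma$ is standard normal and independent of $E$. Define $d(J,F)=d_E(\mathbf z)$ as in Lemma 10. If $\sigma=0$, put $d(J,F)=0$.

Call $J$ *atypical* if $d(J,F)>h+\delta/2$ for some $F$. The representative is uniform on $\mathcal A_j$. Hence, by Lemma 10, the probability that the round is slow and its representative is atypical is at most
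$$\frac{\mathbb E\,\#\{J\in\mathcal A_{j-1}\text{ atypical}\}}{e^{-m(h+\delta/4)/2}|\mathcal A_{j-1}|}\le2^Be^{-m(\delta/8-o(1))}\to0 .$$

*Typical representatives are decoys.* Fix a slow round with typical representative $J$, so that $f_j=f_J$. Let $\hat w\in\mathrm{span}(y,F)$ be the least squares fit of $f_j$ on block $j$, and let $\hat\sigma=\|f_j-\hat w\|_m$. Regard the fitted coefficients as fixed. Put
$$\tilde f=\hat w+\hat\sigma\zeta,\qquad C'=C(y,F,\tilde f),$$
where $\zeta$ is a new independent standard normal variable. If $\sigma>0$, then (1.3) and (F2) give
$$\mathsf D\big(C'\,\|\,C(y,F,f_j)\big)=\frac{\|\hat w-\Pi f_j\|^2}{\sigma^2}+\phi\Big(\frac{\hat\sigma^2}{\sigma^2}\Big)=(1+o_P(1))\,d(J,F).$$
This is at most $h+\delta$ with high probability. If $\sigma=0$, then $\tilde f=f_j$ and the divergence is zero.

It remains to compare $C'$ with $C(y,F,f_*)$. Since $\|\hat w\|_m^2\le V+1$, (F2) gives, for $w\in\{y,F\}$,
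$$\|\tilde f\|^2=\|f_j\|_m^2+o_P(1),\qquad \langle\tilde f,w\rangle=\langle f_j,w\rangle_m+o_P(1)\|w\| .$$
The sets $J$ and $T$ share a cell. Replacing $f_j$ by $f_T$ therefore changes the squared sample norm by at most $\eta$. It changes the sample inner product with any $w\in\{y,f_1,\dots,f_{j-1}\}$ by at most $\eta\|w\|_m$. Moreover, $\langle f_T,w\rangle_m=\langle f_*,w\rangle+o_P(1)\|w\|$.

Taking $F=0$ shows that every score from a slow round is a $\delta$-decoy given $0$, and so obeys (2.1). Now let $F$ be an average of earlier scores from slow rounds. The same estimates give
$$\|C'-C(y,F,f_*)\|_{\max}\le\eta\sqrt{C_0}+o_P(1),$$
which is at most $\delta$ with high probability. ∎

### A.2 Proof of Theorem 4

By Lemma 8, there are $a,v,t>0$ with $H(a,v,t)<h$ and $a+v/K>\psi$.

*The model.* Form $s$ disjoint groups of $q=\lfloor p/s\rfloor$ features. A *transversal* contains one feature from each group. Draw a transversal $T$ uniformly, and put $u_T=\mathbf 1_T/\sqrt s$.

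Let $y=\pm\Delta/2$, $e\sim N(0,1)$, $\xi_0\sim N(0,a)$ and $Z^\perp\sim N(0,I_p-u_Tu_T')$ be independent given $T$. Define $f_*=y+e$, $F=f_*+\xi_0$, and
$$Z=Z^\perp+\frac{tf_*-F}{\sqrt v}\,u_T,\qquad x_j=F+\sqrt{sv}\,Z_j\quad(j\in[p]).$$
Given $y$, the vector $x$ is Gaussian with a covariance $\Sigma$ that does not depend on $y$. We have $\Sigma\succ0$: a nonzero score involves $Z^\perp$ unless its coefficient vector is a multiple of $\mathbf 1_T$, and $s^{-1}\mathbf 1_T'x=tf_*$ involves $e$.

Write $x=f_*w+\xi$ with $w\in\mathbb R^p$ and $\xi$ independent of $(y,e)$. Then $\mu=\Delta w$ and $\Sigma=ww'+\mathrm{Cov}(\xi)$. The vector $\gamma=\mathbf 1_T/(st)$ satisfies $\gamma'w=1$ and $\gamma'\xi=0$. Hence $\beta=\Delta\gamma$ and $\beta'\mu=\Delta^2$, so the model lies in $\Theta$.

*The selected set misses most of $T$.* Reveal $(y,F,Z)$ for all $n$ observations. The law of $(y,F)$ does not involve $T$. Given $(y,F)$, the variable $u_T'Z$ is normal. Its mean $M(y,F)$ and variance $\tau^2$ satisfy
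$$\tau^2=\frac{at^2}{(1+a)v},\qquad \mathbb EM^2+\tau^2=\frac{a+V(t-1)^2}{v}.$$
Thus $\mathbb EM^2+\phi(\tau^2)=H(a,v,t)<h$. By the law of large numbers, Lemma 9(a) applies conditionally on the observed values of $(y,F)$.

Let $\pi_j$ be the posterior probability that $j\in T$, and let $T'$ be a posterior draw. Then $\mathbb E\sum_j\pi_j^2=\mathbb E|T\cap T'|=o(s)$. By Cauchy–Schwarz,
$$\mathbb E|\hat U\cap T|=\mathbb E\sum_{j\in\hat U}\pi_j\le\Big(Ks\,\mathbb E\sum_j\pi_j^2\Big)^{1/2}=o(s).$$

*Such a set has large loss.* Suppose that $|U|\le Ks$ and $|U\cap T|=o(s)$. Let $\gamma$ be supported in $U$, scaled so that $\|\gamma\|_2^2=1/s$. Then $|\mathbf 1'\gamma|\le\sqrt K$ and $\sqrt s\,u_T'\gamma=o(1)$. We have
$$\gamma'x=(\mathbf 1'\gamma)F+\sqrt s\,(u_T'\gamma)(tf_*-F)+\sqrt{sv}\,\gamma'Z^\perp .$$
Uniformly in $\gamma$, this score has $b^2\le K+o(1)$ and $\|\xi\|^2=ab^2+v+o(1)$. Therefore $L(U)\ge a+v/K-o(1)$. The probability that $L(\hat U)\ge\psi$, averaged over $T$, thus tends to one. ∎

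### A.3 Proof of Theorem 5

Treat the whole sample as one block, with $m=n-1$. The residual mean square from regressing $\mathbf y$ on the features in $J$ is
$$\|y\|_m^2\Big/\Big(1+\frac{n_1n_2}{n(n-2)}\,g(J)\Big),$$
where $n_1,n_2$ are the class sizes. So $\hat T$ minimizes this residual. By (F1), its value at $J=T$ is $\lambda/V+o_P(1)$.

*The rate function.* For $v>0$, let
$$I(v)=\min\Big\{\frac{\lambda(t-1)^2+(c-1)^2}{v}+\phi\Big(\frac{d^2}v\Big):\ d>0,\ c^2+d^2\le t^2\Big\}. \tag{A.1}$$
We may take $t\ge0$, and the problem is then convex in $(t,c,d)$. The following Karush–Kuhn–Tucker conditions are sufficient for a minimum:
$$\frac{\lambda(t-1)}t=\frac{1-c}c=\frac v{d^2}-1\ge0,\qquad c^2+d^2=t^2 .$$
For $v=v(k)$ they hold at $c=(1+k\lambda)/V$, $t=c/k$ and $d^2=vc$. Substitution gives $I(v(k))=\iota(k)$. Hence $I$ increases strictly from $0$ to $\log V$, and $I(\psi_{\rm ES})=h$.

*Part 1.* Fix $v_0>\psi_{\rm ES}$ and $\delta>0$ with $h+3\delta<I(v_0)$. Let $E=\mathrm{span}(\mathbf y,\mathbf e)$. For each $J$, the components $\xi$ of scores supported in $J$ form a space of dimension at most $s$. A unit element of this space has a standard normal sample vector, independent of $E$.

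Take $\eta$-nets of the unit spheres of all these spaces, with $\eta\le1/2$. Together they have at most $\binom ps(3/\eta)^s=e^{(h+o(1))m/2}$ points. By Lemma 10, with high probability $d_E(\boldsymbol\xi)\le h+\delta$ at all net points.

This confines $\|\boldsymbol\xi\|_m$ and $\|\boldsymbol\xi-P_E\boldsymbol\xi\|_m$ at those points to an interval $[c_1,c_2]\subset(0,\infty)$ that does not depend on $\eta$. Consequently $\|\boldsymbol\xi\|_m\le2c_2\|\xi\|$ on each space. For a small constant $\eta$, continuity now gives $d_E\le h+2\delta$ on all the unit spheres.

Let $f=bf_*+\xi$ be the fitted score on $\hat T$, and suppose that $L(\hat T)\ge v_0$. Then $\xi\ne0$. Rescale so that $\|\xi\|=1$ and $0\le b\le v_0^{-1/2}$. Write
$$\mathbf f=t\mathbf y+c\mathbf e+\mathbf r,\qquad \mathbf r\perp E,\qquad d=\|\mathbf r\|_m .$$
The sample covariance of $(y,e)$ tends to $\mathrm{diag}(\lambda,1)$. Therefore
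$$\lambda(t-b)^2+(c-b)^2+\phi(d^2)\le h+2\delta+o_P(1). \tag{A.2}$$
In particular, $t,c,d$ are bounded and $d$ is bounded away from zero.

Since $\hat T$ fits at least as well as $T$, the squared sample correlation of $f$ and $y$ is at least $\lambda/V-o_P(1)$. This gives $c^2+d^2\le t^2+o_P(1)$. Changing $t$ by $o_P(1)$ makes $c^2+d^2\le t^2$ and preserves (A.2).

If $b>0$, dividing $(t,c,d)$ by $b$ shows that the left side of (A.2) is at least $I(b^{-2})\ge I(v_0)$. If $b=0$, it is at least $Vd^2-1-\log d^2\ge\log V$. Both contradict the choice of $\delta$.

*Part 2.* Fix $0<v<\psi_{\rm ES}$. Let $T=[s]$ and $f_*=y+e$. With further independent standard normal variables $W_j$ and $Z_j$, put
$$x_j=f_*+s\sqrt v\,(W_j-\bar W)\quad(j\le s),\qquad x_j=f_*+\sqrt{sv}\,Z_j\quad(j>s),$$
where $\bar W=s^{-1}\sum_{j\le s}W_j$. The first $s$ features average to $f_*$, and the model lies in $\Theta$ by the argument in §A.2.

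A set $J$ of size $s$ with $i<s$ true features satisfies
$$\frac1{L(J)}=\frac{i}{sv(s-i)}+\frac{s-i}{sv}\le\frac1v .$$
It therefore suffices to show that $\hat T\ne T$ with probability tending to one.

Since $I(v)<h$, we can choose $(t,c,d)$ with $c^2+d^2<t^2$ at which the objective in (A.1) is below $h$. Form $s$ groups of $\lfloor p/s\rfloor-1$ null features. For a transversal $J$, let
$$\bar{\mathbf f}_J=\mathbf f_*+\sqrt v\,\mathbf Zu_J$$
be the sample vector of the average of its features. Condition on $(\mathbf y,\mathbf e)$, and use Lemma 9 with
$$\mathbf M=\frac{(t-1)\mathbf y+(c-1)\mathbf e}{\sqrt v},\qquad\tau^2=\frac{d^2}v .$$
Under $P_J$ we have $\bar{\mathbf f}_J=t\mathbf y+c\mathbf e+d\boldsymbol\zeta$, with $\boldsymbol\zeta$ standard normal. So for a suitable constant $\alpha$,
$$\|\mathbf y-\alpha\bar{\mathbf f}_J\|_m^2\to\rho^2:=\frac{\lambda}{1+\lambda t^2/(c^2+d^2)}<\frac\lambda V .$$

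Let $G=\min_J\|\mathbf y-\alpha\bar{\mathbf f}_J\|_m$, with the minimum over transversals. By Lemma 9(b), $P_0(G\le\rho+\delta)\ge e^{-o(m)}$ for every $\delta>0$. Here $P_0$ is the actual law of $\mathbf Z$.

The function $G$ is $|\alpha|\sqrt{v/m}$-Lipschitz in $\mathbf Z$. By Gaussian concentration, its median is eventually at most $\rho+2\delta$, and $P_0(G\le\rho+3\delta)\to1$. For small $\delta$, some transversal therefore fits better than $T$.

*Part 3.* By Lemma 8, some $(a,v,t)$ attains $\psi_1$. For this calculation, take $y\sim N(0,\lambda)$.

Let $Q$ be the law of $(y,e,F,f)$ with $F=y+e+N(0,a)$ and $f=F+N(0,v)$, all noises being independent. Let $P$ have the same law for $(y,e,F)$, but with
$$f=t\Big(y+\frac{F-y}{1+a}\Big)+N\Big(0,\frac{at^2}{1+a}\Big).$$
This is the conditional law of $tf_*$ given $(y,F)$. Hence $2\,\mathrm{KL}(P\|Q)=H(a,v,t)\le h$.

Now delete $F$. Given $(y,e)$, the variable $f$ is $N(y+e,a+v)$ under $Q$. Under $P$ it is $N(ty+ce,\,t^2-c^2)$, where $c=t/(1+a)$. By (A.1), twice the divergence of these marginal laws is at least $I(a+v)$.

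The deletion strictly reduces the divergence, because the quadratic polynomial $\log(dP/dQ)$ has a nonzero $yF$ term and so is not a function of $(y,e,f)$. Thus $I(\psi_1)<h=I(\psi_{\rm ES})$. ∎

### A.4 Proof of Proposition 6

From (4.1), as $k\uparrow1$ we have $v(k)\sim2(1-k)$ and $\iota(k)\sim\lambda(1-k)/(2V)$. As $k\downarrow0$ we have $v(k)\sim1/(Vk^2)$ and $\log V-\iota(k)\sim2k\lambda$. This gives both claims about $\psi_{\rm ES}$.

For fixed $(a,v)$, the function $H$ is smallest at the $t>1$ with $v=Vt(t-1)$. At that point,
$$H=\log(1+a)+\phi(a/v)+1-\frac1t-2\log t, \tag{A.3}$$
or equivalently
$$\log V-H=\frac1t-\log\Big(1-\frac1t\Big)-\log\Big(1+\frac1a\Big)-\frac av . \tag{A.4}$$

Let $h\downarrow0$. By Lemma 8, feasible points satisfy $a,v\to0$. Then (A.3) forces $a/v\to1$, and gives $H=\phi(a/v)+(\lambda/V+o(1))a$. So $a\le(1+o(1))Vh/\lambda$, and this bound is attained with $a=v$.

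Let $\kappa\downarrow0$. The right side of (A.4) is largest when $a(1+a)=v$. For large $t$, its value there is $2(1-V^{-1/2})/t+O(t^{-2})$. The largest feasible $t$ is therefore asymptotic to $2(1-V^{-1/2})/\kappa$. Positivity of (A.4) forces $a=O(t)$, so $\psi_K\sim Vt^2/K$ at that $t$. ∎

## Appendix B. Technical Results

**Lemma 8.** *The function $H$ is positive, and the set $\{H\le h\}$ is nonempty and contained in the closure of $\{H<h\}$. On this set $a/v$ is bounded. If $h<\log V$, the sets $\{H\le h,\ v\ge v_0\}$ are compact for $v_0>0$, and $\psi_K$ is finite and attained. If $h\ge\log V$, then $\psi_K=\infty$.*

*Proof.* Write $H=\omega^2-1-\log\tau^2$, where
$$\omega^2=\frac{a+V(t-1)^2}v,\qquad\tau^2=\frac{at^2}{(1+a)v}.$$
By Cauchy–Schwarz, $t^2\le(1+1/a)(a+(t-1)^2)$. Hence $\tau^2\le\omega^2$ and $H\ge\phi(\omega^2)\ge0$.

A critical point of $H$ would satisfy
$$v=a(1+a)=a+V(t-1)^2=Vt(t-1).$$
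These equations give $a^2=V(t-1)^2$ and $a=V(t-1)$, which is impossible since $V>1$. So $H$ has no local minimum. This proves positivity and the closure claim. Nonemptiness follows from $H(a,a,1)=\log(1+a)$.

On $\{H\le h\}$, both $\tau^2$ and $\omega^2$ lie in a compact subinterval of $(0,\infty)$. Thus, for some constant $C$,
$$a\le Cv,\qquad(t-1)^2\le Cv,\qquad v\le Ct^2\min(a,1).$$
If $v\to\infty$ within this set, then $t\to\infty$ and $\omega^2\ge(V-o(1))\tau^2$. This implies $H\ge\log V-o(1)$. So $v$ is bounded when $h<\log V$, and the displayed inequalities give compactness and attainment.

Finally, $H\big(t-1,\,Vt(t-1),\,t\big)=\log V-\lambda/(Vt)$ for every $t>1$. Letting $t\to\infty$ proves the last claim. ∎

For the next lemma, let $\mathbf Z$ be a matrix with $m$ rows whose columns include $s$ disjoint groups of size $q$. Under $P_0$ its entries are independent standard normal. For a transversal $T$, the law $P_T$ replaces the distribution of $\mathbf Zu_T$ by $N(\mathbf M,\tau^2I_m)$ and leaves the independent orthogonal component unchanged. Let $\bar P$ be the uniform mixture of the $P_T$.

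**Lemma 9.** *Suppose that $q\to\infty$, $2s\log q/m\to h$, $\tau>0$ is fixed, and $\|\mathbf M\|_m^2+\phi(\tau^2)\to h_0<h$.*

*(a) If $T$ is uniform, $\mathbf Z\sim P_T$, and $T'$ is a posterior draw, then $\mathbb E|T\cap T'|=o(s)$.*

*(b) Events with $\bar P$-probability at least $1/2$ have $P_0$-probability at least $e^{-o(m)}$.*

*Proof.* Let $A\subseteq T$ have size $\alpha s$. Let $\Lambda_A$ be the likelihood ratio of the columns in $A$ under $P_T$ against $P_0$, with $\Lambda_\emptyset=1$. It is the same function for every transversal containing $A$.

Only the normalized sum of these columns has a changed law. That law is $N(\sqrt\alpha\,\mathbf M,\sigma_\alpha^2I_m)$, where $\sigma_\alpha^2=1-\alpha+\alpha\tau^2$. So under $P_T$,
$$\frac2m\log\Lambda_A=\|\sqrt\alpha\,\mathbf M+\sigma_\alpha\boldsymbol\zeta_A\|_m^2-\|\boldsymbol\zeta_A\|_m^2-\log\sigma_\alpha^2,$$
with $\boldsymbol\zeta_A$ standard normal. There are $2^s=e^{o(m)}$ subsets $A$. Normal and chi-squared tail bounds therefore give, uniformly in $A$,
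$$\frac2m\log\Lambda_A=\alpha\|\mathbf M\|_m^2+\phi(\sigma_\alpha^2)+o_P(1)\le\alpha h_0+o_P(1).$$
The inequality uses convexity of $\phi$ and $\phi(1)=0$.

For $\alpha_0\in[0,1]$ put
$$W_{\alpha_0}=q^{-s}\sum_{J:\,|J\cap T|\ge\alpha_0s}\Lambda_J ,$$
where the sum is over transversals. Given $T$ and its columns, the other columns are standard normal. The conditional mean of $\Lambda_J$ is thus $\Lambda_{J\cap T}$. Hence the conditional mean of $W_{\alpha_0}$ is at most
$$\sum_{A\subseteq T,\ |A|\ge\alpha_0s}q^{-|A|}\Lambda_A .$$
Markov's inequality now gives
$$W_{\alpha_0}\le\exp\big\{-\tfrac m2\alpha_0(h-h_0)+o_P(m)\big\}. \tag{B.1}$$

We have $W_0=d\bar P/dP_0$. Since $P_0(\mathcal E)=\mathbb E_{\bar P}[\mathbf 1_{\mathcal E}/W_0]$, the case $\alpha_0=0$ of (B.1) proves (b).

Also $\bar P(W_0\le1/m)\le1/m$. For fixed $\alpha_0>0$, the posterior mass $W_{\alpha_0}/W_0$ therefore tends to zero in probability. This proves (a). ∎

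## Appendix C. A Tail Bound

**Lemma 10.** *Let $\mathbf z\sim N(0,I_m)$, and let $P_E$ project onto a fixed subspace $E$ of dimension $k\le2$. Define*
$$d_E(\mathbf z)=\|P_E\mathbf z\|_m^2+\phi\big(\|\mathbf z-P_E\mathbf z\|_m^2\big).$$
*For each fixed $u>0$, $\ \mathbb P(d_E(\mathbf z)>u)\le e^{-m(u-o(1))/2}$.*

*Proof.* The two terms are independent and nonnegative, with the laws of $\chi^2_k/m$ and $\phi(\chi^2_{m-k}/m)$. By Chernoff's bound, each is at least a fixed $u'\ge0$ with probability at most $e^{-m(u'-o(1))/2}$.

Fix an integer $r$. If the sum exceeds $u$, then for some $i\in\{0,\dots,r-1\}$ the first term is at least $iu/r$ and the second is at least $(r-1-i)u/r$. The probability is thus at most $r\,e^{-m(u-u/r-o(1))/2}$. Since $r$ is arbitrary, the claim follows. ∎
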